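# Byzantine-Robust Federated Representation Learning: Minimax Rates up to the Exact Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ clients, $f$ of them adversarial, that learn a common nonlinear representation with $p$ parameters while keeping personalized linear heads. Toso, Anderson, Pinot and Gupta bounded the average squared representation gradient over $T$ rounds by a term of order $1/\sqrt T$ plus a floor of order $\kappa p/\tau$, where $\tau$ is the batch size. Their theorem needs a small robustness coefficient $\kappa$, and they asked whether this restriction is fundamental. We improve the bound to $\widetilde O(1/T)$ with no floor, under weaker assumptions, and we answer the question. Let $\mu$ and $L$ be the average and the largest curvature of the honest risks after the heads are optimized out. Learning is possible if $f/(n-f)<\mu/L$. If $f/(n-f)>\mu/L$, it is impossible in general at every sample size. Below this threshold, a polynomial-time algorithm started near the truth has squared representation error of leading order $\sigma^2(p+f)/(n\tau T)$ and minimax-optimal prediction error. An exhaustive variant attains the minimax representation error up to a factor $\log(en/f)$.

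## 1 Introduction

In federated learning (FL) with adversarial (Byzantine) clients, disagreement among the honest clients gives an attacker room to hide. Training one model for everyone therefore leaves an error that more data cannot remove [3, 4, 5]. One remedy is to share only a representation and let each client fit its own head [6, 7].

Toso, Anderson, Pinot and Gupta [1] gave a finite-sample analysis of this approach for nonlinear representations. Let the heads be $q\times r$ matrices, and let $\sigma$ and $\sigma_{\mathsf g}$ be the levels of label noise and gradient noise. Up to logarithms, their main theorem bounds the average squared representation gradient by

$$
\bar Q_T\lesssim \frac{\Delta_0}{\sqrt T}+\kappa\left(\frac{(1+\sigma^2)p}{n\tau}+\frac{\sigma^2(p\vee rq)}{\tau}\right)+\Big(\kappa+\kappa^2+\frac{1+\kappa}{n}\Big)\frac{\sigma_{\mathsf g}^2}{\sqrt T},\tag{1}
$$

where $\Delta_0$ is an initialization error. The middle term persists although every round brings new data. The theorem also assumes that the iterates never leave a neighborhood of the truth, and that $\kappa$ is at most of the order of an inverse *squared* condition number. This leaves two questions: *how many adversaries can a shared representation tolerate, and how much accuracy do they cost?*

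**Informal main result.** Suppose that $f/(n-f)<\mu/L$ and that the initial error is at most a small constant $\rho$. Theorem 1 gives a polynomial-time algorithm with $\bar Q_T=\widetilde O(1/T)$. Up to logarithms, the squared gradient and the squared representation error of its output are at most of order

$$
\underbrace{\rho^2e^{-cT/\mathfrak b}}_{\text{initialization}}+\underbrace{\frac{\sigma^2(p+f)}{n\tau T}+\Big(\frac{\sigma^2rq}{\tau T}\Big)^2}_{\text{finite samples}}+\underbrace{\Big(\frac1n+\frac{f^2}{n^2}\Big)\frac{\sigma_{\mathsf g}^2}{T}}_{\text{stochastic gradients}},\qquad \mathfrak b\approx1+\frac{p+rq}{\tau}.
$$

In the finite-sample term, one adversary costs as much as one extra parameter.

**Contributions.**

- We remove the floor in (1) and replace $1/\sqrt T$ by $\widetilde O(1/T)$ for every $(f,\kappa)$-robust aggregator with $\kappa/(1+\kappa)<\mu/L$. We prove that the iterates stay near the truth (Theorem 1).
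- We give an aggregation rule whose adversarial label-noise term has no factor $p$ and which works whenever $f/(n-f)<\mu/L$ (Lemma 2 and Theorem 1).
- We show that this threshold is exact, which answers the open question of [1] (Theorem 2). We also prove minimax lower bounds on the rates (Theorem 3).
- We allow representations that are identifiable only up to symmetries. This includes linear representations, which the hypotheses of [1] exclude (Proposition 1).

Appendix B discusses related work and the ideas we borrow.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$, $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. For a random vector, the last two are suprema over unit directions. The symbols $\lesssim$, $C$ and $c$ hide only the *problem parameters* $(\bar\phi,\bar J,H,L_4,\mu_1,\mu,L,\rho_0,\gamma)$ introduced below. They hide no further dependence on $n,f,p,q,r,\tau,T,\sigma,\sigma_{\mathsf g}$ or $\delta$.

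## 2 Problem Formulation

The data model and the adversary are those of [1]. The algorithm is different.

### 2.1 Adversarially Robust FL

The clients are split into an unknown honest set $\mathcal H$ and an adversarial set $\mathcal B$ of size $f<n/2$. Adversaries may collude, may see all data drawn so far, and may send any message.

**Data.** In each of $T$ rounds, honest client $i$ receives two batches of $\tau$ i.i.d. samples from its own distribution. The batches are independent of each other, of the other clients' batches, and of the past. Our algorithm uses one batch per round.

**Definition 1** ([3]). A rule $\mathsf F$ is *$(f,\kappa)$-robust* if, for all inputs and all sets $\mathcal H$ of size $n-f$,
$$\|\mathsf F(g_1,\dots,g_n)-\bar g\|^2\le\frac{\kappa}{|\mathcal H|}\sum_{i\in\mathcal H}\|g_i-\bar g\|^2,\qquad \bar g:=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}g_i.$$

Such a guarantee charges for the full norm of the honest noise, which grows with $p$. The next rule avoids this.

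**Definition 2 (Shifted spectral rule).** Let $1\le f\le s\le n$, $\alpha,\Gamma>0$ and $\gamma\in(0,1]$. Over $w\in[0,1]^n$ and vectors $c_i$ with $\|c_i\|\le\alpha$, minimize
$$\Phi(w,c)+\frac{4\Gamma}{\gamma f}\sum_{i=1}^n(1-w_i),\qquad \Phi(w,c):=\max_{|S|\le s}\Big\|\sum_{i\in S}w_i(g_i-c_i)(g_i-c_i)^\top\Big\|,$$
to additive accuracy $\Gamma$. Output $\mathsf S_s(g_1,\dots,g_n):=\frac1{n-f}\sum_iw_ig_i$. If $f=0$, output the mean.

The rule $\mathsf S_n$ runs in polynomial time. To see this, put $c_i'=w_ic_i$, so that $\|c_i'\|\le\alpha w_i$, and let $E$ have columns $w_ig_i-c_i'$. Then $\Phi\le t$ is the semidefinite constraint $\begin{pmatrix}tI&E\\E^\top&\operatorname{diag}(w)\end{pmatrix}\succeq0$. The rule $\mathsf S_f$ needs one such constraint for each set of size $f$.

### 2.2 Nonlinear Representation Learning and Personalization

Samples of honest client $i$ satisfy
$$Y=y_i(X)+V,\qquad y_i:=h_i^\star\phi_{B^\star},$$
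with $B^\star\in\mathbb R^p$, $\phi_B(x)\in\mathbb R^r$ and $h_i^\star\in\mathbb R^{q\times r}$. The law of $X$ may depend on $i$. Let $J_B(x)\in\mathbb R^{r\times p}$ be the Jacobian of $\phi_B(x)$ in $B$. The excess risk and half of its representation gradient are
$$\mathcal E_i(h,B):=\mathbb E\|h\phi_B(X)-y_i(X)\|^2,\qquad G_i(h,B):=\mathbb E\big[J_B^\top h^\top(h\phi_B-y_i)\big].$$
Put $\mathcal E_i^\star(B):=\min_h\mathcal E_i(h,B)$, and let $\mathcal E^\star_{\mathcal H}$ be its honest average.

**Goal.** Let $(\{h_i^{(t+1)}\},B^{(t)})$ be the model in use at round $t$. The quantity bounded in (1) is
$$\bar Q_T:=\frac1T\sum_{t=0}^{T-1}Q(\{h_i^{(t+1)}\},B^{(t)}),\qquad Q(\{h_i\},B):=\Big\|\frac2{|\mathcal H|}\sum_{i\in\mathcal H}G_i(h_i,B)\Big\|^2.$$
We bound it, together with the representation and prediction errors of the output.

**Algorithm.** Start from $B_0=B^{(0)}$. Phase $k=0,\dots,K-1$ lasts $2m_k$ rounds and has three steps.

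1. **Head estimation.** Each client fits a least-squares head at $B_k$ on the batches of the first $m_k$ rounds.
2. **Gradient estimation.** With this head fixed, it computes one stochastic gradient in $B$ of the batch mean squared loss in each of the next $m_k$ rounds. It sends half of their average, denoted $g_i$.
3. **Representation update.** The server aggregates the messages into $\hat g$ and sets $B_{k+1}=B_k-\eta\hat g$.

Phase $K$ uses all remaining rounds to fit heads $\hat h_i$ at $\hat B:=B_K$, and this model is the output. The model in use consists of the latest fitted heads and the representation at which they were fitted. Before the first fit it is $B_0$ with zero heads.

### 2.3 Assumptions

Let $\mathcal N$ be the closed ball of radius $\rho_0$ around $B^\star$.

**Assumption 1 (Label noise).** $\mathbb E[e^{\langle v,V\rangle}\mid X]\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\mathbb R^q$.

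**Assumption 2 (Regularity).** The map $B\mapsto\phi_B(x)$ is continuously differentiable. For all $i\in\mathcal H$, $B,B'\in\mathcal N$ and unit vectors $v$,
$$\|h_i^\star\|\le H,\qquad\|\phi_B(X)\|_{\psi_2}\le\bar\phi,\qquad\big\|\,\|J_B(X)v\|\,\big\|_{\psi_2}\le\bar J,$$
$$\mathbb E\|(J_B-J_{B'})(X)v\|^2\le L_4^2\|B-B'\|^2,\qquad\mathbb E[\phi_B\phi_B^\top]\succeq\mu_1I.$$

Let $\mathcal M:=\{B\in\mathcal N:\mathcal E^\star_{\mathcal H}(B)=0\}$ be the set of correct representations, and let $\operatorname{dist}(B)$ be the distance from $B$ to $\mathcal M$.

**Assumption 3 (Client diversity).** There are $0<\mu\le L$ such that, for all $B\in\mathcal N$,
$$\mathcal E^\star_{\mathcal H}(B)\ge\mu\operatorname{dist}(B)^2,\qquad\max_{i\in\mathcal H}\mathcal E_i^\star(B)\le L\operatorname{dist}(B)^2.$$

The second inequality only names $L$, since Assumption 2 implies it for some $L$ (Lemma 3). A single client need not be able to identify the representation.

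**Assumption 4 (Gradient noise).** Let $\nu_i^{(t)}$ be the stochastic gradient minus the batch gradient. Given the history before round $t$, these vectors are independent and centered, and $\mathbb E\exp(\|\nu_i^{(t)}\|^2/\sigma_{\mathsf g}^2)\le e$. Full-batch gradients correspond to $\sigma_{\mathsf g}=0$.

This is the form used in the proofs of [1]. A directional $\psi_2$ bound implies it with $\sigma_{\mathsf g}\sqrt p$ in place of $\sigma_{\mathsf g}$.

**Comparison with [1].** There, $\bar\phi$ and $\bar J$ are uniform bounds, and
$$\mu_3:=\lambda_{\min}\Big(\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\mathbb E[J_{B^\star}^\top h_i^{\star\top}h_i^\star J_{B^\star}]\Big)\ \ge\ \frac{4L_3H\bar J\bar\phi}{\mu_1},\qquad \mu_3>0.\tag{2}$$
Here $L_3$ is a Lipschitz constant of $\frac2{|\mathcal H|}\sum_iG_i(h_i,B)$ with respect to $\frac1{|\mathcal H|}\sum_i\|h_i-h_i'\|$.

**Proposition 1.**

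(a) After decreasing $\rho_0$, the hypotheses of [1] imply Assumptions 2 and 3 with $\mathcal M=\{B^\star\}$, $\mu=\frac34\mu_3$ and $L=H^2\bar J^2$.

(b) Let $\phi_B(x)=Bx$, where $B^\star$ has orthonormal rows. Suppose that the covariates are sub-Gaussian with $\mathbb EXX^\top\succeq\lambda_xI$, and that the heads are bounded with $\frac1{|\mathcal H|}\sum_ih_i^{\star\top}h_i^\star\succeq\lambda_hI$. Then Assumptions 2 and 3 hold with $\rho_0=\frac12$ and $\mu=\frac49\lambda_x\lambda_h$.

In (b), nearby multiples of $B^\star$ lie in $\mathcal M$, so by (a) this model is outside the scope of [1]. Uniform bounds also force $p\le rH^2\bar J^2/\mu_3$, as a trace computation shows. The $\psi_2$ bounds let the dimensions grow while the problem parameters stay fixed.

## 3 Theoretical Guarantees

Lemma 1 describes the honest messages and Lemma 2 bounds the aggregation error. Theorem 1 combines them, and Corollary 1 turns to prediction.

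Fix a slack $\gamma\in(0,1]$. We treat two cases:
$$\textbf{(A)}\quad\text{any }(f,\kappa)\text{-robust rule, with }\ \frac{\kappa}{1+\kappa}\le(1-\gamma)\frac\mu L;$$
$$\textbf{(S)}\quad\text{the rule }\mathsf S_s,\text{ with }\ \frac f{n-f}\le(1-\gamma)\frac\mu L.$$
Every robust rule has $\kappa\ge f/(n-2f)$ [3], so the inequality in (A) implies the one in (S).

For $\delta\in(0,1)$, let $\ell:=\log(e/\delta)$, $\Lambda:=\log(enT/\delta)$ and
$$\mathfrak b:=1+\frac{p+rq+\Lambda}\tau,\qquad\mathfrak w:=\frac{\sigma^2(rq+\Lambda)}\tau,$$
$$\mathfrak v(\lambda):=\begin{cases}\Big(\kappa+\dfrac1n\Big)\Big(\dfrac{\sigma^2(p+\lambda)}\tau+\sigma_{\mathsf g}^2\Lambda\Big)&\text{in case (A)},\\[3mm]\dfrac{\sigma^2}\tau\Big(\dfrac{p+\lambda}n+\dfrac{fs\log(en/s)}{n^2}\Big)+\Big(\dfrac1n+\dfrac{f^2}{n^2}\Big)\sigma_{\mathsf g}^2\Lambda&\text{in case (S)}.\end{cases}$$

**Schedule.** Let $\rho\in(0,1]$ bound $\|B^{(0)}-B^\star\|$, let $M\ge1$, and put $\omega:=\rho+M^{-1/2}$. Set
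$$\eta:=\frac\gamma{4L},\qquad\theta:=\frac{\gamma^2\mu}{64L},\qquad R_k:=\rho(1-\theta)^k,\qquad\ell_k:=\ell+2\log(K+1-k),$$
$$m_k:=\Big\lceil M\Big(\mathfrak b+\frac{\mathfrak w}{R_k}+\frac{\mathfrak v(\ell_k)}{R_k^2}\Big)\Big\rceil.$$
Here $K$ is the largest integer for which $\sum_{k=0}^Km_k\le T/4$. It exists as soon as
$$T\ge4\big\lceil M\big(\mathfrak b+\mathfrak w/\rho+\mathfrak v(\ell)/\rho^2\big)\big\rceil.\tag{3}$$
No lower bound on $\tau$ is needed. In case (S), with $C_0$ from Lemma 1, phase $k$ uses
$$\alpha=(L+C_0\omega)R_k+C_0\sigma_{\mathsf g}\sqrt{\frac\Lambda{m_k}},\qquad\Gamma=\frac{C_0(\sigma+R_k)^2}{\tau m_k}\Big(p+s\log\frac{en}s+\ell_k\Big).$$

**Lemma 1 (Gradient Heterogeneity Bound).** Under Assumptions 1–4 there are constants $C_0,M_0$ with the following property. Let $M\ge M_0$, $0<R\le\rho$, $1\le\lambda\le2\Lambda$ and $1\le s\le n$. Run a phase with $m\ge M(\mathfrak b+\mathfrak w/R)$ at a point $B$ with $\operatorname{dist}(B)\le R$ and $\|B-B^\star\|+R<\rho_0$. Let $u:=B-B'$ for a nearest point $B'\in\mathcal M$, and let $\varsigma:=(\sigma+R)/\sqrt{\tau m}$.

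There are matrices $0\preceq A_i\preceq LI$ whose honest average $\bar A$ satisfies $u^\top\bar Au\ge(\mu-C_0\rho)\|u\|^2$. Given the past, with probability at least $1-\delta/T-e^{-\lambda}$, the honest messages have the form
$$g_i=A_iu+z_i+\bar\nu_i+\xi_i,$$
where
$$\|z_i\|\le C_0\omega R,\qquad\|\bar\nu_i\|\le C_0\sigma_{\mathsf g}\sqrt{\Lambda/m},\qquad\Big\|\sum_{i\in\mathcal H}\bar\nu_i\Big\|\le C_0\sigma_{\mathsf g}\sqrt{n\Lambda/m},\tag{4}$$
$$\Big\|\sum_{i\in\mathcal H}\xi_i\Big\|^2\le C_0\varsigma^2n(p+\lambda),\qquad\max_{S\subseteq\mathcal H,\,|S|\le s}\Big\|\sum_{i\in S}\xi_i\xi_i^\top\Big\|\le C_0\varsigma^2\Big(p+s\log\frac{en}s+\lambda\Big).\tag{5}$$
On the same event, the fitted model has $Q\lesssim R^2+\varsigma^2(p+\lambda)/n$.

**Discussion:** Honest messages differ in two main ways. The terms $A_iu$ can be aligned across clients, but they are short. The terms $\xi_i$, which include the first-order effect of head estimation, can be long, but they are spread over many directions. Definition 2 absorbs the first kind into the shifts $c_i$ and tests only the second kind spectrally.

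**Lemma 2 (Aggregation Error).** Suppose that $g_i=a_i+\xi_i$ for $i\in\mathcal H$, with $\|a_i\|\le\alpha$ and $\|\sum_{i\in S}\xi_i\xi_i^\top\|\le\Gamma$ for all $S\subseteq\mathcal H$ of size at most $s$. Then, whatever the other inputs,
$$\|\mathsf S_s(g_1,\dots,g_n)-\bar g\|\le\frac{(1+\gamma/2)f\alpha+4\sqrt{f\Gamma/\gamma}}{n-f}.$$

**Discussion:** The coefficient of $f\alpha$ is close to one because the penalty keeps the discarded honest weight below $\gamma f/2$. If an honest weight of $f$ could be discarded, the same argument would reach only half of the threshold in (S).

**Theorem 1 (Convergence Bound).** Suppose that Assumptions 1–4 hold, together with (A) or (S). There are $\rho_\star>0$ and $M$, depending only on the problem parameters, such that the following holds whenever $\|B^{(0)}-B^\star\|\le\rho\le\rho_\star$ and (3) is satisfied. With probability at least $1-\delta$, all iterates lie in $\mathcal N$,
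$$\bar Q_T\lesssim\frac{\rho^2\mathfrak b+\rho\mathfrak w+\mathfrak v(\Lambda)\log(eT)}T,\tag{6}$$
and
$$\operatorname{dist}(\hat B)^2+Q(\{\hat h_i\},\hat B)\lesssim\varepsilon_T:=\rho^2e^{-cT/\mathfrak b}+\frac{\mathfrak v(\ell)}T+\frac{\mathfrak w^2}{T^2}.\tag{7}$$

**Discussion:** Case (A) uses the aggregators of [1] and no more data. The restriction in [1] implies $\kappa\le C_\kappa(\mu_3/(H^2\bar J^2))^2$ for a constant $C_\kappa$. By Proposition 1(a), this gives (A) with $\gamma=\frac12$ whenever $C_\kappa\le\frac38$, and the proof in [1] uses a much smaller constant. The admissible $\kappa$ thus grows from quadratic to linear in the inverse condition number, and (1) improves to (6).

For $\sigma_{\mathsf g}=0$, fixed $\delta$ and large $T$, the bounds on $\operatorname{dist}(\hat B)^2$ are as follows.

| Aggregation rule | Error in units of $\sigma^2/(\tau T)$ |
|---|---|
| Any $(f,\kappa)$-robust rule | $p/n+\kappa p$ |
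| $\mathsf S_n$ (polynomial time) | $p/n+f/n$ |
| $\mathsf S_f$ (exhaustive) | $p/n+(f/n)^2\log(en/f)$ |
| Lower bound (Theorem 3) | $p/n+(f/n)^2$ |

**Key takeaway:** If $f\le p$ and $f/(n-f)$ is a fixed margin below $\mu/L$, a polynomial-time server learns the representation at the rate that is optimal without adversaries.

**Corollary 1 (Prediction Error Bound).** In the setting of Theorem 1, use $\mathsf S_n$ and fix $i\in\mathcal H$. With probability at least $1-2\delta$,
$$\mathcal E_i(\hat h_i,\hat B)\lesssim\frac{\sigma^2}{\tau T}\Big(rq+\frac pn+\ell\Big)+\Big(\frac1n+\frac{f^2}{n^2}\Big)\frac{\sigma_{\mathsf g}^2\Lambda}T+\rho^2e^{-cT/\mathfrak b}+\frac{\mathfrak w^2}{T^2}.$$

**Discussion:** The corresponding bound in [1] contains $\sigma^2(p\vee rq)/\tau$, so each client pays for the whole representation. Here it pays for its head and for a $1/n$ share of the representation. The first term does not involve $f$, and it is optimal by Theorem 3.

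## 4 Lower Bounds

These results allow any algorithm, including one that receives the clients' raw data. Since $Q$ vanishes at zero heads, a lower bound on $Q$ has to restrict the heads. We normalize $L=1$ in the next theorem, which amounts to rescaling $B$.

**Theorem 2 (Breakdown Point).** Let $1\le f<n/2$, $\pi_f:=f/(n-f)$ and $0<\mu<\pi_f$. There is a model such that, for every small enough $b>0$, it has two noiseless instances with $\|B^{(0)}-B^\star\|=b$ and the following properties. Both satisfy Assumptions 1–4 with constants $\mu$ and $L=1$. Both satisfy the model assumptions of [1], including (2). For all $\tau$, all $T$ and every algorithm:

(a) On one instance, with probability at least $\frac12$, $\operatorname{dist}(\hat B)\ge b$ and $\mathcal E^\star_{\mathcal H}(\hat B)\ge\pi_f\sin^2b$.

(b) Suppose that each $h_i^{(t+1)}$ is a least-squares fit at $B^{(t)}$, as in [1]. On one instance, with probability at least $\frac12$, either an iterate leaves $\mathcal N$ or $\bar Q_T\ge\frac12\pi_f^2\sin^2b$.

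**Discussion:** Theorems 1 and 2 place the breakdown point of the class at $f/n=\mu/(\mu+L)$. In single-model regression with isotropic or identically distributed covariates, a sample burn-in can replace the restriction on $\kappa$ [2]. The conclusion of [1] asks whether this carries over to representation learning. It does not. The clients in our construction even have identical covariate distributions.

**Theorem 3 (Minimax Lower Bound).** Let $p,q,r\ge1$, $f<n/2$, $\sigma>0$ and $0<\rho\le\rho_0\le\frac14$. There is a family of instances with Gaussian noise and $\|B^{(0)}-B^\star\|\le\rho$ that satisfies Assumptions 1–4, with absolute constants in Assumption 2 and with
$$\mu=\frac{(1-\rho_0)^2}{1+4\rho_0^2},\qquad L=(1+\rho_0)^2.$$
For every algorithm, each of the following holds with probability at least $\frac17$ for some instance and attack:
$$\min\{\operatorname{dist}(\hat B)^2,\mathcal E^\star_{\mathcal H}(\hat B)\}\ge c\min\Big\{\rho^2,\frac{\sigma^2}{\tau T}\Big(\frac pn+\frac{f^2}{n^2}\Big)\Big\},$$
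$$\mathcal E_1(\hat h_1,\hat B)\ge c\min\Big\{\rho^2,\frac{\sigma^2}{\tau T}\Big(rq+\frac pn\Big)\Big\}\quad\text{with client 1 honest}.$$
The constant $c>0$ is absolute.

**Discussion:** As $\rho_0\to0$ we have $\mu/L\to1$. Hence, for every $f<n/2$, these instances can be chosen to satisfy (S).

## 5 Multiclass Classification

We use the reduction of [1, Section 4]. Encode the $q$ classes as one-hot vectors, and suppose that $y_i(X)$ is the vector of class probabilities. Suppose also that its largest entry exceeds all others by at least $\gamma_{\mathsf{cl}}$ almost surely.

**Corollary 2.** Assumption 1 holds with $\sigma^2=\frac12$. The classifier that maximizes $\hat h_i\phi_{\hat B}(X)$ disagrees with the Bayes classifier on a new sample with probability at most $2\mathcal E_i(\hat h_i,\hat B)/\gamma_{\mathsf{cl}}^2$.

**Discussion:** By Corollary 1, the disagreement probability is $\widetilde O(1/T)$ at every fixed batch size.

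## 6 Conclusion and Future Work

A shared nonlinear representation can be learned with no error floor up to the breakdown point $\mu/(\mu+L)$, with minimax-optimal prediction error in polynomial time.

Like [1], the analysis is local and the tuning uses the problem parameters. We have not optimized the dependence on $L/\mu$ or $\gamma$. The threshold is a worst case over the class, and we do not treat equality at the threshold. For the representation error with $p\ll f\ll n$, a factor of at most $\log(en/f)$ separates our bounds, and the polynomial-time rule can lose more. Closing these two gaps is left open.

## References

1. L. F. Toso, J. Anderson, R. Pinot, N. Gupta. Byzantine-robust federated representation learning. arXiv:2609.36660, 2026.
2. L. F. Toso, J. Anderson, N. Gupta, R. Pinot. On the gradient heterogeneity dynamics of adversarially robust federated regression. arXiv:2609.25705, 2026.
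3. Y. Allouah et al. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
4. Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. NeurIPS, 2023.
5. S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
6. L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.
7. K. Mishchenko, R. Islamov, E. Gorbunov, S. Horváth. Partially personalized federated learning: Breaking the curse of data heterogeneity. arXiv:2305.18285, 2023.
8. N. Gupta, N. H. Vaidya. Byzantine fault tolerant distributed linear regression. arXiv:1903.08752, 2019.
9. N. Gupta, N. H. Vaidya. Fault-tolerance in distributed optimization: The case of redundancy. PODC, 2020.
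10. I. Diakonikolas et al. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
11. B. Zhu et al. Byzantine-robust federated learning with optimal statistical rates. AISTATS, 2023.
12. T. Pittas, A. Pensia. Optimal robust estimation under local and global corruptions: Stronger adversary and smaller error. COLT, 2025.
13. Y. Tian, M. Li, M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.
14. Y. Tian, Y. Gu, Y. Feng. Learning from similar linear representations: Adaptivity, minimaxity, and robustness. arXiv:2303.17765, 2023.
15. Y. Huang, Y. Feng, Z. Ying. Robust and adaptive spectral method for representation multi-task learning with contamination. arXiv:2509.06575, 2025.
16. A. P. Singh, N. Vaswani. Byzantine-resilient federated PCA and low rank column-wise sensing. arXiv:2309.14512, 2023.
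17. T. T. Zhang et al. Guarantees for nonlinear representation learning: Non-identical covariates, dependent data, fewer samples. ICML, 2024.
18. T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
19. G. H. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. SIAM J. Numer. Anal., 1973.
20. M. P. Friedlander, M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. SIAM J. Sci. Comput., 2012.
21. M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist., 2018.
22. D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML, 2018.
23. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
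24. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

# Appendix

## A Appendix Roadmap

Appendix B covers earlier work, and Appendix C states the concentration tools. Appendix D linearizes the problem after eliminating the heads, and proves Proposition 1 and Lemmas 1 and 2. Appendix E shows that each phase shrinks the error radius by $1-\theta$ and then counts the phases. Appendix F proves the corollaries, and Appendix G proves the lower bounds.

## B Related Work

**Personalization and representation learning.** Alternating between heads and a representation follows [6]. Mishchenko et al. [7] showed that partial personalization helps against Byzantine clients. Linear representations with corrupted tasks or nodes are studied in [14, 15, 16], and rates without adversaries in [17, 18]. To our knowledge, [1] is the only earlier finite-sample result for the present nonlinear Byzantine model.

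**Breakdown points.** The form of our threshold has precedents in deterministic optimization. For convex costs with a common minimizer, Gupta and Vaidya [8] observed that $f/n<\mu/(\mu+L)$ lets any $n-2f$ honest clients identify that minimizer. They showed in [9] that such redundancy is necessary, and Theorem 2 adapts their indistinguishability argument. Under $(G,B)$-dissimilarity, Allouah et al. [4] obtained the breakdown point $1/(2+B^2)$ and the condition $\kappa B^2<1$. These agree with (S) and (A) when $B^2=L/\mu-1$. Our contribution is to establish the threshold for a nonconvex statistical model with estimated heads, and to reach it together with the rates above.

**Dimension-free aggregation.** Reweighting points to control a spectral norm comes from robust statistics [10], and it has been applied to FL, for example in [11]. Mean estimation with both outliers and local shifts is studied in [12]. Tian, Li and Avella Medina [13] remove the dimension factor for contaminated multi-task learning under local strong convexity. Their efficient method is optimal up to logarithms over a broad regime. They estimate the minimizers of the average and task-wise risks, whereas here heads must be eliminated and a client's risk may be flat in most directions.

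**Other borrowed tools.** Eliminating the heads is variable projection [19]. Geometrically growing batches are classical [20]. The mixture argument in Theorem 3 comes from [21] and was used for Byzantine learning in [22].

## C Technical Preliminaries

We use the following standard facts [23, Chapters 2 and 4]:

- $\mathbb EZ^2\le\|Z\|_{\psi_2}^2$ and $\|ZZ'\|_{\psi_1}\le\|Z\|_{\psi_2}\|Z'\|_{\psi_2}$. Centering increases these norms by at most a constant factor.
- The unit sphere of $\mathbb R^D$ has a $\frac12$-net of size at most $5^D$. The supremum of a seminorm on the sphere is at most twice its maximum on the net.

For a fixed matrix $U$, Jensen's inequality over its normalized rows gives
$$\big\|\,\|UZ\|\,\big\|_{\psi_2}\le\|U\|_F\|Z\|_{\psi_2}.\tag{8}$$

**(P1)** Let $\bar W$ be the average of $N$ independent centered vectors in $\mathbb R^D$ with $\psi_1$ norm at most $\Psi$. Bernstein's inequality [23, Section 2.8] gives $\mathbb P(|\langle v,\bar W\rangle|\ge t)\le2e^{-cN\min\{t^2/\Psi^2,\,t/\Psi\}}$ for unit $v$. By a net, with probability at least $1-e^{-\lambda}$,
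$$\|\bar W\|\le C\Psi\Big(\sqrt{\tfrac{D+\lambda}N}+\tfrac{D+\lambda}N\Big).$$

**(P2)** Let $\xi_1,\dots,\xi_n\in\mathbb R^D$ be independent with $\psi_2$ norm at most $\varsigma$. With probability at least $1-e^{-\lambda}$,
$$\max_{|S|\le s}\Big\|\sum_{i\in S}\xi_i\xi_i^\top\Big\|\le C\varsigma^2\big(D+s\log(en/s)+\lambda\big).$$
Indeed, $\mathbb E\exp(\sum_{i\in S}\langle v,\xi_i\rangle^2/\varsigma^2)\le2^s$ for unit $v$. Apply Markov's inequality and a union bound over the net and the at most $(en/s)^s$ sets. If the $\xi_i$ are centered, their sum has $\psi_2$ norm at most $C\varsigma\sqrt n$. Hence $\|\sum_i\xi_i\|^2\le C\varsigma^2n(D+\lambda)$ with probability at least $1-e^{-\lambda}$.

**(P3)** ([24, Lemma 2.3], due to Juditsky and Nemirovski.) Let $\nu_1,\dots,\nu_m$ be martingale differences in a Euclidean space, with conditional expectation of $\exp(\|\nu_j\|^2/\sigma_{\mathsf g}^2)$ at most $e$. Then, for $t\ge0$,
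$$\mathbb P\Big(\Big\|\sum_j\nu_j\Big\|\ge\sqrt2(1+t)\sigma_{\mathsf g}\sqrt m\Big)\le e^{-t^2/3}.$$

## D Nonlinear Representation Learning

### D.1 Eliminating the heads

Fix $i\in\mathcal H$. We work in the $L^2$ space of $\mathbb R^q$-valued functions of its covariate, with norm $\|\cdot\|_2$. Let $P_B$ be the orthogonal projection onto $\{h\phi_B:h\in\mathbb R^{q\times r}\}$. Define $h_i(B)$ by $P_By_i=h_i(B)\phi_B$, and put $\epsilon_i:=h_i(B)\phi_B-y_i$. Then $\mathcal E_i^\star(B)=\|\epsilon_i\|_2^2$.

For a unit vector $v\in\mathbb R^q$, the function $v^\top h_i(B)\phi_B$ is a projection of $v^\top y_i$. Therefore $\|h_i(B)\|\le H\bar\phi/\sqrt{\mu_1}$ on $\mathcal N$. For $B,B'\in\mathcal N$ and $u=B-B'$, integration along the segment gives
$$\big\|\,\|\phi_B-\phi_{B'}\|\,\big\|_{\psi_2}\le\bar J\|u\|,\qquad\|\phi_B-\phi_{B'}-J_{B'}u\|_2\le\tfrac12L_4\|u\|^2.\tag{9}$$
If $g=h\phi_B$, then
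$$\|(I-P_{B'})g\|_2\le\|h(\phi_B-\phi_{B'})\|_2\le\bar J\|u\|\,\|g\|_2/\sqrt{\mu_1}.$$
The same holds with $B$ and $B'$ exchanged. Since $P_B-P_{B'}=P_B(I-P_{B'})-(I-P_B)P_{B'}$, we get
$$\|P_B-P_{B'}\|\lesssim\|u\|.\tag{10}$$
In particular, $\mathcal E_i^\star$ is continuous and $\mathcal M$ is compact.

**Lemma 3.** Under Assumption 2, for each $B'\in\mathcal M$ there are matrices $A_i\succeq0$ such that, for all $B=B'+u\in\mathcal N$,
$$\big\|\,\|\epsilon_i\|\,\big\|_{\psi_2}\lesssim\|u\|,\qquad\Big|\sqrt{\mathcal E_i^\star(B)}-\sqrt{u^\top A_iu}\Big|\lesssim\|u\|^2,\qquad\|G_i(h_i(B),B)-A_iu\|\lesssim\|u\|^2.$$
Suppose also that Assumption 3 holds and that $B'$ is interior to $\mathcal N$. Then $A_i\preceq LI$, and $u^\top\bar Au\ge(\mu-C\|u\|)\|u\|^2$ whenever $\|u\|=\operatorname{dist}(B)$.

*Proof.* Put $h':=h_i(B')$, so that $y_i=h'\phi_{B'}$ almost surely. Then
$$(h_i(B)-h')\phi_B=-P_Bh'(\phi_B-\phi_{B'}),\qquad\epsilon_i=(I-P_B)h'(\phi_B-\phi_{B'}).$$
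The first identity and (9) give $\|h_i(B)-h'\|_F\lesssim\|u\|$. Writing $\epsilon_i=(h_i(B)-h')\phi_B+h'(\phi_B-\phi_{B'})$ and using (8) and (9) proves the first claim.

Define $W_iv:=(I-P_{B'})h'J_{B'}v$ and $A_i:=W_i^*W_i$. The second identity, (9) and (10) give $\|\epsilon_i-W_iu\|_2\lesssim\|u\|^2$, which proves the second claim.

For unit $v$ we have $\|h_i(B)J_Bv-h'J_{B'}v\|_2\lesssim\|u\|$. Hence
$$\langle v,G_i(h_i(B),B)\rangle=\langle h_i(B)J_Bv,\epsilon_i\rangle=\langle h'J_{B'}v,W_iu\rangle+O(\|u\|^2)=v^\top A_iu+O(\|u\|^2),$$
which is the third claim.

Under Assumption 3, $\mathcal E_i^\star(B'+tv)\le Lt^2$ for small $t$. Letting $t\to0$ in the second claim gives $v^\top A_iv\le L$. Finally, if $\|u\|=\operatorname{dist}(B)$, the second claim and the triangle inequality over clients give
$$\sqrt{u^\top\bar Au}\ge\sqrt{\mathcal E^\star_{\mathcal H}(B)}-C\|u\|^2\ge(\sqrt\mu-C\|u\|)\|u\|.\qquad\square$$

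### D.2 Proof of Proposition 1

**(a)** Uniform bounds imply the $\psi_2$ bounds up to a factor of two. Also $\mathcal E_i^\star(B)\le\mathcal E_i(h_i^\star,B)\le H^2\bar J^2\|B-B^\star\|^2$.

Apply Lemma 3 at $B'=B^\star$. For unit $v$, write $P_{B^\star}h_i^\star J_{B^\star}v=U_i\phi_{B^\star}$. The normal equations give $\|U_i\|\le H\bar J\bar\phi/\mu_1$. Use the $L_3$ condition at $B^\star$ with heads $h_i^\star+tU_i$ and $h_i^\star$. Divide by $t$, let $t\to0$, and take the inner product with $v$. This yields
$$\frac2{|\mathcal H|}\sum_i\|U_i\phi_{B^\star}\|_2^2=\frac2{|\mathcal H|}\sum_i\langle h_i^\star J_{B^\star}v,U_i\phi_{B^\star}\rangle\le\frac{L_3H\bar J\bar\phi}{\mu_1}\le\frac{\mu_3}4.$$
Since $v^\top A_iv=\|h_i^\star J_{B^\star}v\|_2^2-\|U_i\phi_{B^\star}\|_2^2$, we get $\bar A\succeq\frac78\mu_3I$. By the second claim of Lemma 3, $\mathcal E^\star_{\mathcal H}(B)\ge\frac34\mu_3\|B-B^\star\|^2$ on a smaller ball. On that ball $\mathcal M=\{B^\star\}$.

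**(b)** On $\mathcal N$, the singular values of $B$ lie in $[\frac12,\frac32]$. Assumption 2 then follows from (8), with $L_4=0$. Let $\Pi$ and $\Pi^\star$ project onto the row spaces of $B$ and $B^\star$. Both have rank $r$, so
$$\frac{\mathcal E^\star_{\mathcal H}(B)}{\lambda_x\lambda_h}\ge\|B^\star(I-\Pi)\|_F^2=r-\operatorname{tr}(\Pi\Pi^\star)=\|\Pi(I-\Pi^\star)\|_F^2\ge\tfrac49\|B-B\Pi^\star\|_F^2.$$
The matrix $B\Pi^\star=B^\star+(B-B^\star)\Pi^\star$ lies in $\mathcal N$ and has the same row space as $B^\star$. It therefore belongs to $\mathcal M$. $\square$

### D.3 Proof of Lemma 1

Take $A_i$ from Lemma 3 and put $N:=\tau m\ge M(p+rq+\Lambda)$. Constants in this proof do not depend on $M$ or $\rho$. We use at most $6n$ events of failure probability $e^{-\Lambda-1}$. For the sums and spectral norms behind (5), we use four more, each of failure probability $e^{-\lambda-2}$. The total is at most $\delta/T+e^{-\lambda}$.

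**Step 1: the heads.** Let $\hat\Sigma_i$ be the empirical second moment of the features $\phi_j:=\phi_B(X_j)$ in the head sample. Apply Bernstein's inequality to $\langle v,\phi_j\rangle^2$ over a $\frac14$-net of size $9^r$. For large $M_0$, this gives $\hat\Sigma_i\succeq\frac{\mu_1}2I$ for all $i$. The fitted head is then $\hat h_i=h_i(B)+\Delta_i$, where $\Delta_i=D_i+Z_i$ and
$$D_i:=-\frac1N\sum_j\epsilon_i(X_j)\phi_j^\top\hat\Sigma_i^{-1},\qquad Z_i:=\frac1N\sum_jV_j\phi_j^\top\hat\Sigma_i^{-1}.$$
Set $Z_i:=0$ if the covariance bound fails for client $i$.

The matrices $\epsilon_i(X_j)\phi_j^\top$ are centered, because $\epsilon_i$ is orthogonal to the features. By Lemma 3 and (8), their $\psi_1$ norm is $\lesssim R$. So (P1) gives $\|D_i\|_F\lesssim R/\sqrt M$.

Given the covariates, and when the covariance bound holds, $\langle U,Z_i\rangle$ is centered and sub-Gaussian with variance proxy
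$$\frac{\sigma^2}N\operatorname{tr}(U\hat\Sigma_i^{-1}U^\top)\le\frac{2\sigma^2}{\mu_1N}\|U\|_F^2.$$
Thus the $Z_i$ are independent and centered, with $\psi_2$ norm $\lesssim\sigma/\sqrt N$. By (P2) for a single vector,
$$\|Z_i\|_F^2\lesssim\mathfrak w/m\le\min\{R,\sigma^2\}/M.$$
In particular, $\|\hat h_i\|\lesssim1$ and $\|\Delta_i\|_F\lesssim R+\sigma$.

**Step 2: the population gradient at the fitted head.** The linear map $\mathcal T_i\Delta:=\mathbb E[J_B^\top h_i(B)^\top\Delta\phi_B]$ is fixed given the past, and its norm is $\lesssim1$. Expanding $G_i$ gives
$$G_i(\hat h_i,B)=G_i(h_i(B),B)+\mathcal T_i\Delta_i+\mathbb E_X\big[J_B^\top\Delta_i^\top(\epsilon_i+\Delta_i\phi_B)\big].$$
Put $\zeta_i:=\mathcal T_iZ_i$, and define $z_i$ by
$$G_i(\hat h_i,B)=A_iu+z_i+\zeta_i.\tag{11}$$
Lemma 3 and Step 1 give
$$\|z_i\|\lesssim R^2+\|D_i\|_F+R\|\Delta_i\|_F+\|\Delta_i\|_F^2\lesssim R^2+R/\sqrt M\le\omega R.$$
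The $\zeta_i$ are independent and centered, with $\psi_2$ norm $\lesssim\varsigma$. By (P2), they satisfy both bounds in (5). Averaging (11) now gives $Q\lesssim R^2+\varsigma^2(p+\lambda)/n$. This conclusion uses only the head sample.

**Step 3: the gradient sample.** Condition on head samples for which the bounds of Step 1 hold. Let $\chi_i$ be half of the averaged batch gradient, minus $G_i(\hat h_i,B)$. In a unit direction $v$, it is the centered average of $N$ independent copies of
$$\langle\hat h_iJ_Bv,\ \epsilon_i+\Delta_i\phi_B-V\rangle.$$
The $\psi_2$ norms of $\|\hat h_iJ_Bv\|$ and $\|\epsilon_i+\Delta_i\phi_B\|$ are $\lesssim1$ and $\lesssim R+\sigma$, respectively. By Assumption 1, the component of $V$ along the $X$-measurable direction of $\hat h_iJ_Bv$ has $\psi_2$ norm $\lesssim\sigma$. So each centered summand has $\psi_1$ norm at most $\Psi:=C(\sigma+R)$.

Apply (P1) to all $|\mathcal H|N$ summands. Since $p+\lambda\le2N$, we get $\|\sum_i\chi_i\|^2\lesssim\varsigma^2n(p+\lambda)$.

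For large $M_0$, (P1) also gives $\|\chi_i\|\le\Psi$ for all $i$. The truncated vectors $\chi_i\mathbf 1\{\|\chi_i\|\le\Psi\}$ are independent, and their directional tails are at most $2e^{-cNt^2/\Psi^2}$ for every $t$. Their $\psi_2$ norm is therefore $\lesssim\varsigma$. The first part of (P2), which needs no centering, gives the spectral bound for the $\chi_i$.

Set $\xi_i:=\zeta_i+\chi_i$. Since $\xi_i\xi_i^\top\preceq2\zeta_i\zeta_i^\top+2\chi_i\chi_i^\top$, (5) follows.

**Step 4: the gradient noise.** Let $\bar\nu_i$ be half of the average of $\nu_i^{(t)}$ over the $m$ gradient rounds. Then $g_i=G_i(\hat h_i,B)+\chi_i+\bar\nu_i$, which with (11) is the claimed decomposition. By Assumption 4, the errors are martingale differences for each client. They are also martingale differences when listed by round and then by client. Applying (P3) to these sequences completes (4). $\square$

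### D.4 Proof of Lemma 2

Assume $f\ge1$, and let $(w,c)$ be the computed point. We compare it with two feasible points.

For the first, use $(1,a_i)$ on honest indices and $(0,0)$ on the others. Its objective is at most $\Gamma+4\Gamma/\gamma$. Allowing for the accuracy $\Gamma$, we get $\Phi(w,c)\le6\Gamma/\gamma$. By Cauchy–Schwarz and $|\mathcal B|\le s$,
$$\Big\|\sum_{i\in\mathcal B}w_ig_i\Big\|\le f\alpha+\Big\|\sum_{i\in\mathcal B}w_i(g_i-c_i)\Big\|\le f\alpha+\sqrt{6f\Gamma/\gamma}.$$

For the second, use $(1,a_i)$ on honest indices and keep $(w_i,c_i)$ on the others. This raises $\Phi$ by at most $\Gamma$ and removes the honest part of the penalty. Hence $\frac{4\Gamma}{\gamma f}\sum_{i\in\mathcal H}(1-w_i)\le2\Gamma$, that is,
$$\sum_{i\in\mathcal H}(1-w_i)\le\gamma f/2.$$
The vector $(1-w_i)_{i\in\mathcal H}$ has entries in $[0,1]$ and sum at most $f$. It is therefore a convex combination of indicators of sets $S$ with $|S|\le f$. Each such set has $\|\sum_{i\in S}\xi_i\|\le\sqrt{f\Gamma}$, so
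$$\Big\|\sum_{i\in\mathcal H}(1-w_i)g_i\Big\|\le\frac\gamma2f\alpha+\sqrt{f\Gamma}.$$
Add the adversarial and honest bounds, and divide by $n-f$. $\square$

## E Ergodic Convergence Analysis

We prove Theorem 1.

### E.1 One phase contracts

Consider phase $k<K$. Suppose that the hypotheses and conclusions of Lemma 1 hold with $R=R_k$, $m=m_k$ and $\lambda=\ell_k$, and with $s=n$ in case (A). Note that $\ell_k\le2\Lambda$, because $K+1\le T/4$. The schedule gives
$$\frac{\mathfrak v(\lambda)}m\le\frac{R^2}M,\qquad\frac{p+\lambda}{\tau m}\le\frac2M.\tag{12}$$
With (4) and (5), this implies $\varsigma^2(p+\lambda)/n\lesssim R^2/M$ and
$$\|\bar g-\bar Au\|\lesssim\omega R,\qquad Q\lesssim R^2.\tag{13}$$

Let $a:=u^\top\bar Au/\|u\|^2$, with $a:=\mu$ if $u=0$. For small $\rho_\star$ we have $(1-\gamma/4)\mu\le a\le L$. We claim that
$$\|\hat g-\bar Au\|\le(1-\gamma/4)aR+C_1\omega R,\tag{14}$$
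where $C_1$ does not depend on $M$ or $\rho$.

**Case (S).** Apply Lemma 2 with $a_i=A_iu+z_i+\bar\nu_i$. The main term is
$$(1+\gamma/2)\frac{fLR}{n-f}\le(1-\gamma/2)\mu R\le(1-\gamma/4)aR.$$
The other terms are at most a constant times
$$\omega R+\frac fn\sigma_{\mathsf g}\sqrt{\frac\Lambda m}+\varsigma\sqrt{\frac{p+\lambda}n+\frac{fs\log(en/s)}{n^2}}.$$
This is $\lesssim\omega R$ by (12) and $s\log(en/s)\le n$. Adding (13) gives (14).

**Case (A).** Since $A_i^2\preceq LA_i$ and $\|\bar Au\|\ge a\|u\|$,
$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|A_iu-\bar Au\|^2\le a(L-a)\|u\|^2.$$
Condition (A) gives $\kappa\le1/\gamma$ and
$$\kappa L\le(1+\kappa)(1-\gamma)\mu\le(1+\kappa)(1-\gamma/2)a.$$
Hence $\kappa(L-a)\le(1-\gamma/2)a$, and so $\sqrt{\kappa a(L-a)}\le(1-\gamma/4)a$.

The matrix $\sum_i\xi_i\xi_i^\top$ has rank at most $\min\{n,p\}$, so (5) gives $\sum_i\|\xi_i\|^2\lesssim\varsigma^2n(p+\lambda)$. By (4) and (12),
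$$\frac\kappa{|\mathcal H|}\sum_{i\in\mathcal H}\|z_i+\bar\nu_i+\xi_i\|^2\lesssim\omega^2R^2.$$
Definition 1 and the triangle inequality for the empirical standard deviation give $\|\hat g-\bar g\|\le(1-\gamma/4)aR+C\omega R$. Adding (13) gives (14).

**Contraction.** Since $\bar A^2\preceq L\bar A$ and $\eta L=\gamma/4$,
$$\|u-\eta\bar Au\|^2\le\big(1-2\eta a(1-\gamma/8)\big)\|u\|^2\le\big(1-\eta a(1-\gamma/8)\big)^2R^2.$$
Now fix $M\ge M_0$ and $\rho_\star\le\theta\rho_0/5$ so that $C_1\omega\le\gamma\mu/32$. Using (14) and $a\ge\frac34\mu$,
$$\|B_{k+1}-B'\|\le\Big(1-\frac{\eta a\gamma}8+\eta C_1\omega\Big)R_k\le\Big(1-\frac{\eta\mu\gamma}{16}\Big)R_k=R_{k+1}.$$
Thus $\operatorname{dist}(B_{k+1})\le R_{k+1}$ and $\|B_{k+1}-B_k\|\le2R_k$.

### E.2 Induction

Initially $\operatorname{dist}(B_0)\le R_0$. If the phases before $k$ contract, then
$$\|B_k-B^\star\|+R_k\le2\rho+2\sum_{j<k}R_j\le4\rho/\theta<\rho_0,$$
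so Lemma 1 applies to phase $k$. Phase $K$ has at least $T/2\ge m_K$ rounds, so the bound on $Q$ in Lemma 1 applies to it as well. The total failure probability is at most
$$\sum_{k=0}^K\Big(\frac\delta T+e^{-\ell_k}\Big)\le\frac\delta4+\frac{\pi^2\delta}{6e}<\delta.$$
Outside this failure event, for every $k\le K$, we have $B_k\in\mathcal N$ and $\operatorname{dist}(B_k)\le R_k$, and the model fitted in phase $k$ has $Q\lesssim R_k^2$.

### E.3 Counting rounds

By maximality of $K$, the schedule built with $K+1$ has total length greater than $T/4$. We have $\mathfrak v(\ell+t)\le(1+t)\mathfrak v(\ell)$ and $\sum_{j\ge0}(1+2\log(j+1))(1-\theta)^{2j}\lesssim1$. Summing that schedule therefore gives
$$T\lesssim(K+2)\mathfrak b+\frac{\mathfrak w}{R_K}+\frac{\mathfrak v(\ell)}{R_K^2}.$$
One of the three terms is $\gtrsim T$. The three possibilities give, respectively,
$$R_K^2\lesssim\rho^2e^{-cT/\mathfrak b},\qquad R_K^2\lesssim\mathfrak w^2/T^2,\qquad R_K^2\lesssim\mathfrak v(\ell)/T.$$
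Hence $R_K^2\lesssim\varepsilon_T$, which proves (7).

For (6), the model in use during phase $k$ was fitted in phase $k-1$ or $k$, or it has zero heads. So $Q\lesssim R_k^2$ throughout that phase. We bound the contributions to $T\bar Q_T$ in three groups.

- There are $O(\log(eT))$ phases $k<K$ with $R_k^2\ge\rho^2/T$. Each has $m_kR_k^2\lesssim\mathfrak bR_k^2+\mathfrak wR_k+\mathfrak v(\Lambda)$. Together they contribute $\lesssim\rho^2\mathfrak b+\rho\mathfrak w+\mathfrak v(\Lambda)\log(eT)$.
- The other phases $k<K$ contribute $\lesssim\rho^2$ in total.
- Phase $K$ contributes $\lesssim T\min\{\rho^2,\varepsilon_T\}\lesssim\rho^2\mathfrak b+\mathfrak v(\ell)+\rho\mathfrak w$.

Dividing by $T$ proves (6). $\square$

## F Prediction and Classification Guarantees

**Proof of Corollary 1.** Apply Step 1 of Appendix D.3 to phase $K$, where $N\ge\tau T/2$. By orthogonality and (8), on the event of Theorem 1,
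$$\mathcal E_i(\hat h_i,\hat B)=\mathcal E_i^\star(\hat B)+\|\Delta_i\phi_{\hat B}\|_2^2\lesssim R_K^2+\|Z_i\|_F^2.$$
By (P2), $\|Z_i\|_F^2\lesssim\sigma^2(rq+\ell)/(\tau T)$ with probability at least $1-\delta$. Insert $R_K^2\lesssim\varepsilon_T$ with $s=n$, and use $f/n\le rq$. $\square$

**Proof of Corollary 2.** Given $X$, the variable $\langle v,V\rangle$ is centered and ranges over an interval of length at most $\sqrt2\|v\|$. Hoeffding's lemma gives $\sigma^2=\frac12$. If the two classifiers disagree at $X$, then two coordinates of $\hat h_i\phi_{\hat B}(X)-y_i(X)$ differ by at least $\gamma_{\mathsf{cl}}$. The squared norm of this vector is then at least $\gamma_{\mathsf{cl}}^2/2$. Apply Markov's inequality. $\square$

## G Proofs of the Lower Bounds

### G.1 Proof of Theorem 2

**The model.** Choose $a>0$ with $128a\le\pi_f$ and $\pi_f(\sin a/a)^2\ge\mu$. Let $\psi:\mathbb R\to[-2a,2a]$ be smooth, with $0\le\psi'\le1$ and $\psi(B)=B$ on $[-a,a]$. Take $p=q=r=1$, let $X$ be uniform on $\{\pm1\}$, and set
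$$\phi_B(x):=\cos\psi(B)+x\sin\psi(B).$$
Let $\rho_0=a/2$, $B^{(0)}=0$ and $B^\star=\pm b$ with $0<b\le a/2$. Then $\mathcal N\subseteq[-a,a]$. Exactly $f$ honest clients have head $1$, and the others have head $0$. Direct computation gives
$$\mathcal E_i(h,B)=h^2-2hh_i^\star\cos(\psi(B)-B^\star)+h_i^{\star2},\qquad\mathcal E_i^\star(B)=h_i^{\star2}\sin^2(\psi(B)-B^\star),$$
$$G_i(h,B)=hh_i^\star\,\psi'(B)\sin(\psi(B)-B^\star).$$
Hence $\mathcal M=\{B^\star\}$, and Assumptions 1–4 hold with the given $\mu$ and $L=1$.

All feature values lie in $[\frac34,\frac32]$. A least-squares head is a weighted average of the ratios $h_i^\star\phi_{B^\star}/\phi_B$, so it lies in $[h_i^\star/2,2h_i^\star]$. The boundedness and smoothness assumptions of [1] therefore hold, with
$$H=2,\qquad\bar\phi=\bar J=\sqrt2,\qquad\mu_1=1,\qquad\mu_3=\pi_f,\qquad L_3=8a.$$
Condition (2) reads $\pi_f\ge128a$, which holds by the choice of $a$.

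**The attack.** Take disjoint sets $S_+$ and $S_-$ of $f$ clients each. Clients in $S_\pm$ follow the protocol with labels $\phi_{\pm b}(X)$. All other clients follow it with labels $0$. This one process is a valid execution of two instances: $B^\star=b$ with $\mathcal B=S_-$, and $B^\star=-b$ with $\mathcal B=S_+$.

**(a)** One of the events $\hat B\le0$ and $\hat B\ge0$ has probability at least $\frac12$. In the instance of the opposite sign, this event gives $|\hat B-B^\star|\ge b$ and $b\le|\psi(\hat B)-B^\star|\le3a$. Both claims follow.

**(b)** If an iterate leaves $[-a,a]$, it leaves $\mathcal N$ in both instances. Otherwise, in the instance $B^\star=\pm b$, every round has $Q\ge\pi_f^2\sin^2(B^{(t)}\mp b)$. Since $\max_\pm|B^{(t)}\mp b|\ge b$, the two values of $\bar Q_T$ sum to at least $\pi_f^2\sin^2b$. So the failure events of the two instances cover all outcomes, and one of them has probability at least $\frac12$. $\square$

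### G.2 Proof of Theorem 3

**The model.** Let $X=(z,x)$ be uniform on $\{\pm1\}^r\times\{\pm1\}^p$, let $V\sim N(0,\sigma^2I)$, and set
$$\phi_B(X):=z+\langle B,x\rangle e_1.$$
Let $h_0$ have a single nonzero entry, equal to $1$, in position $(1,1)$. The instances have $B^{(0)}=0$, $\|B^\star\|\le\rho$ and $\|h_i^\star-h_0\|_F\le\rho$. Assumption 2 holds with absolute constants. With $u=B-B^\star$,
$$\mathcal E_i(h,B)=\|h-h_i^\star\|_F^2+\|he_1B^\top-h_i^\star e_1B^{\star\top}\|_F^2,$$
$$\mathcal E_i^\star(B)=\|h_i^\star e_1\|^2\Big(\|u\|^2-\frac{\langle u,B\rangle^2}{1+\|B\|^2}\Big).$$
The last bracket lies between $\|u\|^2/(1+\|B\|^2)$ and $\|u\|^2$. This gives $\mathcal M=\{B^\star\}$ and the stated $\mu$ and $L$. It also gives, for all $h$ and $B$,
$$\mathcal E_i(h,B)\ge\mathcal E_i^\star(B)\ge\tfrac1{10}\min\{1,\|u\|^2\},\qquad\mathcal E_i(h,B)\ge\|h-h_i^\star\|_F^2.\tag{15}$$
Each client has $N:=2\tau T$ samples in total.

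**The terms $p/n$ and $rq$.** Let the adversaries behave honestly. We apply Assouad's argument to two families:

- $B^\star\in\{\pm\beta\}^p$ with all heads equal to $h_0$. Put $D=p$ and $N'=nN$.
- $B^\star=0$ and $h_1^\star-h_0\in\{\pm\beta\}^{q\times r}$, with the other heads equal to $h_0$. Put $D=rq$ and $N'=N$.

In each family take $\beta^2=\min\{\rho^2/D,\sigma^2/(4N')\}$. Two instances that differ in one sign have Kullback–Leibler divergence $2N'\beta^2/\sigma^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

Under the uniform prior, each sign is therefore misestimated with probability at least $\frac14$. The fraction of wrong signs is at most $1$, so it is at least $\frac18$ with probability at least $\frac17$. On that event, the squared parameter error is at least $D\beta^2/8$.

**The term $f^2/n^2$.** Let $f\ge1$, let all heads equal $h_0$, and take $B^\star=\pm\beta e_1$ with $\beta=\min\{\rho,f\sigma/(4n\sqrt N)\}$. Let $\mathsf P_\pm$ be the densities of one client's full data set. By Pinsker's inequality, their total variation distance $t$ is at most $\beta\sqrt N/\sigma\le f/(4n)$. There are densities $\mathsf Q_\pm$ with
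$$\frac{\max\{\mathsf P_+,\mathsf P_-\}}{1+t}=\frac{\mathsf P_\pm}{1+t}+\frac{t\,\mathsf Q_\pm}{1+t}.$$
Let every client independently draw its data set from this common density and follow the protocol. For one of the two signs, $\|\hat B-B^\star\|\ge\beta$ with probability at least $\frac12$.

For that sign, call a client corrupted if its data came from the $\mathsf Q$ component. The expected number of corrupted clients is at most $f/4$, so it exceeds $f$ with probability at most $\frac14$. Hence there is a fixed set of at most $f$ clients such that, conditionally on its being the corrupted set, the error is at least $\beta$ with probability at least $\frac14$. This conditional law is a valid attack, in which any remaining adversaries behave honestly.

For each claim of the theorem, choose the construction that gives the larger of its two terms, and apply (15). $\square$
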